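# When Can Feedback Optimization Ignore a Line Outage? An Exact Topological Criterion for Linearized Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback optimizer for a power grid can be left running with its old sensitivity matrix after a line trips. We determine the grids on which topology alone allows stability to be preserved. We assume linearized dynamics, a large weight on frequency, and separable convex costs that have Lipschitz gradients and are strongly convex in the setpoints. Call a monitored line *reversible* if two paths between the same two dispatchable buses cross it in opposite directions. If there is no such line, then under any susceptance errors and non-islanding outages, suitably staggered and sufficiently small gains give global exponential stability. If there is one, then for some susceptances and costs no gain matrix is stabilizing both before and after a single outage. The criterion is checkable in polynomial time, whereas the same question for given susceptances is coNP-complete. The key is a theorem on resistive networks: if no transfer factor from dispatchable buses to monitored lines can change sign, then no minor formed from them can.

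## I. Introduction

Feedback optimization steers a plant by running a gradient method on measurements. The only model it uses is the steady-state sensitivity of outputs to inputs. In a transmission grid this is essentially the matrix of power transfer distribution factors, which changes when a line trips.

Menta, Hauswirth, Bolognani, Hug and Dörfler [1] proved that a stable linear plant under gradient feedback converges if the gain is below an explicit bound. Their theorem, like the later ones in [2], [3], assumes the correct sensitivity. In their simulation, however, two lines trip, the sensitivity is not updated, and the controller continues to perform well. Similar robustness is reported in [4], [5]. We ask for which grids it follows from the topology.

Existing guarantees for inexact sensitivities, notably [6] and the low-gain theory of [7], are sufficient conditions. They certify monotonicity or contraction over a prescribed uncertainty set. We give a necessary and sufficient condition on the graph, with no bound on the model error. It covers cases where the inexact gradient is not monotone in any inner product.

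We use the grid model of [1], with separable convex costs of bounded curvature, strong convexity in the setpoints, and a large frequency weight. The grid may be meshed, and any buses may be dispatchable and any lines monitored. Theorem 1 shows that the controller can be tuned to survive outages, for all costs and susceptances, exactly when no monitored line is reversible. Two further results show what cannot be simplified. For given susceptances the question is coNP-complete (Theorem 3). On rings, the equal gains of [1] can fail, and diagonal gains may have to span an exponentially large range (Theorem 4).

The link between stability and signs of minors draws on classical ideas: determinant criteria for resistive circuits [8], stabilization by staggered diagonal gains [9], and the determinant obstruction to integral control [10]. It leaves exponentially many minors to control. The main contribution is Theorem 2, which shows that on any graph the minors of order one decide the matter for all the others.

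The closest predecessors of that theorem are the following. Duffin [11] showed that series-parallel networks are the two-terminal networks whose current directions do not depend on the resistances; only minors of order one arise there. Curtis, Ingerman and Morrow [12] proved sign rules for circular minors of planar networks. Brandenberg and Stursberg [13] showed that cactus graphs are exactly those on which the DC power flow polyhedron is nondegenerate for all weights, and that detecting degeneracy for given weights is NP-complete. Theorem 2 allows arbitrary sets of terminals and lines, and does not assume planarity. Its proof is a discrete relative of the level-set count of critical points of planar harmonic functions [14].

Section II sets up the problem, Section III states and proves the criterion, and Section IV applies it to specific topologies, to given data, and to tuning.

## II. Problem Statement

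### A. Notation

We write $\mathbb I$ for the identity, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean and induced norms. For a vector $b$ and an index set $I$, let $b^I:=\prod_{i\in I}b_i$. Graphs have no loops but may have parallel lines. Paths do not repeat buses.

### B. Grid Model

The grid is a connected graph $G=(\mathcal V,\mathcal E)$ with oriented incidence matrix $N$. A set $\mathcal S\subseteq\mathcal V$ of $m\ge1$ buses is *dispatchable*, and a set $\mathcal T\subseteq\mathcal E$ of lines is *monitored*. A susceptance vector $b\ge0$ is *admissible* if the lines with $b_e>0$ connect all buses. The Laplacian is $L(b)=N\operatorname{diag}(b)N^T$, and the line flows are $\operatorname{diag}(b)N^T\theta$.

As in [1], the dynamics are

$$
\begin{aligned}
\dot\theta&=\omega,\\
M\dot\omega&=-D\omega-L(b)\theta+p^M-w,\\
T\dot p^M&=-R^{-1}\omega-p^M+Eu .
\end{aligned}\tag{1}
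$$

Here $M,D,T,R$ are positive diagonal matrices, and $E$ places the setpoints $u\in\mathbb R^{\mathcal S}$ at their buses. The constant load $w$ absorbs all other setpoints.

Taking angles modulo a common shift gives a system $\dot x=Ax+Bu+Qw$. For admissible $b$, the matrix $A$ is Hurwitz. Indeed, for $u=0$ and $w=0$ the positive definite function $\theta^TL\theta+\omega^TM\omega+(p^M)^TRTp^M$ has derivative $-2\omega^TD\omega-2(p^M)^TRp^M$, and LaSalle's principle applies. Fix $P\succ0$ with $A^TP+PA\preceq-\mathbb I$, and set $H:=-A^{-1}B$ and $\beta:=\|PH\|$.

Let $\zeta:=(D+R^{-1})\mathbf 1$. The outputs $(\nu,y)=Cx$ are the scaled frequency $\nu:=(\mathbf 1^T\zeta)\,\omega_1$ and the flows $y$ on $\mathcal T$. At steady state,

$$
\nu=\mathbf 1^Tu-\mathbf 1^Tw,\qquad y=\Pi(b)u+y_0(b,w).\tag{2}
$$

The entry $\Pi_{ei}(b)$ is the flow on $e$ when one unit is injected at $i$ and withdrawn at all buses in proportion to $\zeta$. In particular, $|\Pi_{ei}(b)|\le1$.

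### C. Steady-State Cost

For a frequency weight $\sigma>0$, the cost is

$$
\Phi=f(u)+\rho(y)+\tfrac\sigma2\nu^2,\qquad f(u)=\sum_{i\in\mathcal S}f_i(u_i),\quad \rho(y)=\sum_{e\in\mathcal T}\rho_e(y_e).
$$

**Assumption 1.** The functions $f_i,\rho_e$ are differentiable. For some $\kappa\ge1$, all difference quotients of $f_i'$ lie in $[1/\kappa,\kappa]$, and those of $\rho_e'$ lie in $[0,\kappa]$.

We denote this class of costs by $\mathcal C_\kappa$. For large $\kappa$ it contains any strictly convex separable quadratic generation cost together with the one-sided quadratic penalties of [1].

### D. Gradient Feedback with an Outdated Sensitivity

The controller uses $\hat\Pi:=\Pi(\hat b)$ for a *model* $\hat b>0$, while the *actual* susceptances $b$ are any admissible vector. We call $b$ a *single outage* of $\hat b$ if it is admissible and arises by setting one entry to zero. The feedback law is

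$$
\dot u=-\epsilon\,\Gamma\big(\nabla f(u)+\hat\Pi^T\nabla\rho(y)+\sigma\nu\mathbf 1\big),\tag{3}
$$

with $\epsilon>0$ and a gain matrix $\Gamma$. For $\Gamma=\mathbb I$ this is the controller of [1].

We also consider a variant with equal gains and low-pass filters on the monitored lines, numbered $e=1,\dots,|\mathcal T|$:

$$
\dot u=-\epsilon\big(\nabla f(u)+\hat\Pi^T\nabla\rho(q)+\sigma\nu\mathbf 1\big),\qquad \dot q_e=-\epsilon\eta^e(q_e-y_e).\tag{4}
$$

## III. Stability Analysis with an Outdated Sensitivity

A line is *reversible* with respect to a set $X$ of buses if, for some distinct $i,j\in X$, two paths from $i$ to $j$ traverse it in opposite directions. Unless stated otherwise, $X=\mathcal S$. The basic example is the Wheatstone network with lines $13,14,23,24,34$ and $\mathcal S=\{1,2\}$, in which $34$ is reversible.

**Theorem 1.**

*(a) Suppose no monitored line is reversible, and let $\kappa\ge1$. There is $\sigma^\star=\sigma^\star(\kappa,m,|\mathcal T|)$ such that, for each $\sigma\ge\sigma^\star$, there are $\eta^\star,c>0$ depending only on $\kappa,m,|\mathcal T|,\sigma$ with the following property.*

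*Let $0<\eta\le\eta^\star$ and $\Gamma=\operatorname{diag}(1,\eta,\dots,\eta^{m-1})$. For every model $\hat b$, admissible $b$, load $w$ and cost in $\mathcal C_\kappa$, the loop (1), (3) has a globally exponentially stable equilibrium whenever*

$$
\epsilon<\frac{1}{2c\,\|C\|\,\beta}.\tag{5}
$$

*The same holds for the loop (1), (4).*

*(b) Suppose some monitored line is reversible. Then there are a model $\hat b$, a single outage of $\hat b$, and a quadratic cost satisfying Assumption 1 such that the following holds for all sufficiently large $\sigma$.*

*For every $\epsilon>0$ and $\Gamma\in\mathbb R^{m\times m}$, if (1), (3) is asymptotically stable for $b=\hat b$, then it has a positive real eigenvalue after the outage. The same holds for (1), (4) with any $\eta>0$.*

The bound (5) has the form of the bound in [1], and it is the only place where the actual plant enters the tuning. A given model has finitely many outage patterns, so one tuning covers all of them. Law (3) uses $m$ time scales, while law (4) uses $|\mathcal T|+1$.

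The equilibrium need not minimize the cost, since the controller does not know the true gradient. It does respect the operating limits, with an accuracy that does not involve the size of the model error.

**Corollary.** *In Theorem 1(a), $\sigma^\star$ can be chosen so that the following also holds. Let the cost have the form*

$$
f_i=f_i^0+\tfrac\xi2\operatorname{dist}(\cdot,\mathcal U_i)^2,\qquad \rho_e=\tfrac\xi2\operatorname{dist}(\cdot,\mathcal Y_e)^2,
$$

*with $\xi>0$, convex $f_i^0$, and closed intervals $\mathcal U_i,\mathcal Y_e$. Suppose some $\bar u$ yields $\nu=0$ and meets all these limits at steady state on the actual grid. Then the equilibrium violates each limit by at most $2\chi\|\nabla f^0(\bar u)\|/\xi$ and has $|\nu|\le2\chi\|\nabla f^0(\bar u)\|/\sigma$, where $\chi$ depends only on $\hat\Pi$.*

Both results rest on a statement about the network alone. For $X\subseteq\mathcal S$ and $Y\subseteq\mathcal T$ with $|X|=|Y|+1$, define the *transfer minor*

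$$
\Delta_{Y,X}(b):=\det\begin{bmatrix}\Pi_{Y,X}(b)\\ \mathbf 1^T\end{bmatrix}.\tag{6}
$$

Thus $\Delta_{\emptyset,\{i\}}=1$, and $\Delta_{\{e\},\{i,j\}}$ is the flow on $e$ for a unit transfer from $i$ to $j$. In general, (6) vanishes exactly when some nonzero balanced injection on $X$ causes no flow on $Y$.

**Theorem 2.** *The following are equivalent.*

1. *No monitored line is reversible.*
2. *No transfer minor with $|Y|=1$ takes both a positive and a negative value on admissible vectors.*
3. *No transfer minor takes both a positive and a negative value on admissible vectors.*

*In this case, a transfer minor that is nonzero at some admissible $b$ is nonzero at every $\hat b>0$.*

We prove Theorem 2 in three steps. We expand the minors over spanning trees, extract a special flow from a smallest counterexample, and exclude that flow by counting components of level sets. Theorem 1 and the corollary follow afterwards.

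### Proof of Theorem 2: Spanning Tree Expansion

The first lemma is a form of the all-minors matrix-tree theorem [15]. We identify a spanning tree $\tau$ with its indicator vector.

**Lemma 1.** *For admissible $b$,*

$$
\Delta_{Y,X}(b)=\frac{\sum_\tau b^\tau\,\Delta_{Y,X}(\tau)}{\sum_\tau b^\tau}.\tag{7}
$$

*Moreover, $\Delta_{Y,X}(\tau)=\pm1$ if $Y\subseteq\tau$ and each component of $(\mathcal V,\tau\setminus Y)$ contains exactly one bus of $X$. Otherwise $\Delta_{Y,X}(\tau)=0$.*

*Proof.* Fix $i_0\in X$. Let $N_0$ be $N$ without row $i_0$, and let $L_0=N_0\operatorname{diag}(b)N_0^T$. Let the columns of $E_X$ and $E_Y$ be the unit vectors indexed by $X\setminus\{i_0\}$ and $Y$. Subtracting column $i_0$ from the others in (6) gives

$$
\Delta_{Y,X}(b)=\pm\det\big(E_Y^T\operatorname{diag}(b)N_0^TL_0^{-1}E_X\big),\tag{8}
$$

with a sign independent of $b$. Hence $\pm\Delta_{Y,X}(b)\det L_0$ is the coefficient of $t^{|Y|}$ in

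$$
\det\big((N_0+tE_XE_Y^T)\operatorname{diag}(b)N_0^T\big).
$$

By Cauchy–Binet, this coefficient is a linear combination of the monomials $b^\tau$, and $\det L_0=\sum_\tau b^\tau$. Evaluating at $b=\tau$ identifies the coefficients and proves (7).

If a line of $Y$ is not in $\tau$, then (6) has a zero row. If two buses of $X$ share a component of $\tau\setminus Y$, it has two equal columns. In the remaining case, each of the $|Y|+1$ components contains one bus of $X$. The matrix in (8) is then the inverse of the reduced incidence matrix of the tree obtained by contracting these components, so its determinant is $\pm1$. ∎

Statement 3 trivially implies statement 2. If $e$ is reversible between $i$ and $j$, extend each of the two paths to a spanning tree. These trees give $\Delta_{\{e\},\{i,j\}}$ the values $1$ and $-1$. Hence 2 implies 1. The last assertion of the theorem follows from 3 and (7). It remains to show that 1 implies 3.

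### Proof of Theorem 2: A Smallest Counterexample

Give all lines unit susceptance. We call an angle vector $\theta$ a *witness* for a nonempty bus set $X$ and a line set $Y$ if:

- (W1) $Y$ is a forest and its lines carry no flow;
- (W2) the injection $L\theta$ is nonzero exactly at the buses of $X$;
- (W3) every bus outside $X$ is incident to a line with nonzero flow.

**Lemma 2.** *If statement 1 does not imply statement 3, then some connected graph has a witness for sets $X,Y$ such that $|Y|=|X|-1$ and no line of $Y$ is reversible with respect to $X$.*

*Proof.* By (7), there is a triple $(G,X,Y)$ with no line of $Y$ reversible with respect to $X$, and with spanning trees $\tau_+,\tau_-$ such that $\Delta_{Y,X}(\tau_\pm)=\pm1$. Choose one with $k=|Y|$ minimal and, subject to that, with the fewest lines. Note that $k\ge1$ and $Y\subseteq\tau_+\cap\tau_-$.

A line outside $\tau_+\cup\tau_-$ could be deleted, so there is none. A line in $(\tau_+\cap\tau_-)\setminus Y$ could be contracted. Indeed, by Lemma 1 it does not join two buses of $X$. Contracting it preserves the transfer flows on $Y$ in both trees. It also creates no reversible line, because paths lift to the original graph.

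Therefore $\tau_+\setminus Y$ and $\tau_-\setminus Y$ partition $\mathcal E\setminus Y$. This applies to every pair of trees with opposite signs, so each tree determines the other and both are unique. The numerator of (7) is thus

$$
b^Y\big(b^{\tau_+\setminus Y}-b^{\tau_-\setminus Y}\big).\tag{9}
$$

It vanishes at $b=\mathbf 1$. Hence some nonzero balanced injection $v$ on $X$, with angles $\theta$, causes no flow on $Y$. This gives (W1).

If a line outside $Y$ carried no flow, doubling its susceptance would leave $\theta$ a solution, and the minor would remain zero. This contradicts (9). Every bus outside $X$ is incident to a line of $\tau_+\setminus Y$, by Lemma 1. This gives (W3).

Finally, suppose $v_i=0$ for some $i\in X$. Then $\Delta_{Y\setminus\{e\},X\setminus\{i\}}(\mathbf 1)=0$ for every $e\in Y$. By minimality of $k$, none of these minors has coefficients of both signs in (7), so all of them vanish identically.

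For every admissible $b$, the $k$ columns of (6) indexed by $X\setminus\{i\}$ are then dependent. Otherwise, the row $\mathbf 1^T$ would extend to a row basis and give a nonzero minor of the above kind. Hence $\Delta_{Y,X}\equiv0$, a contradiction. This gives (W2). ∎

### Proof of Theorem 2: Counting Components of Level Sets

**Lemma 3.** *Suppose a connected graph has a witness for $X,Y$, and no line of $Y$ is reversible with respect to $X$. Then $|Y|\le|X|-2$.*

*Proof.* Attach a new leaf to each $i\in X$. If the injection at $i$ is positive, call the leaf a *source* and give it angle $+\infty$. Otherwise call it a *sink* and give it angle $-\infty$. Let there be $k_+$ sources and $k_-$ sinks. By (W2), (W3) and conservation of flow, every original bus has a neighbor with strictly higher angle and a neighbor with strictly lower angle.

Let $U_1,\dots,U_n$ be the vertex sets of the components of $(\mathcal V,Y)$, including isolated buses. The angle is constant on each, and we order them by nonincreasing angle. Define the induced subgraphs

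$$
G_j^+\ \text{on}\ \{\text{sources}\}\cup\bigcup_{l<j}U_l,\qquad
G_j^-\ \text{on}\ \{\text{sinks}\}\cup\bigcup_{l>j}U_l .
$$

Following higher neighbors shows that every component of $G_j^+$ contains a source. Likewise, every component of $G_j^-$ contains a sink.

Let $n_j^\pm\ge1$ be the number of components of $G_j^\pm$ adjacent to $U_j$. Adding $U_j$ to $G_j^+$ merges $n_j^+$ components into one. This process starts with $k_+$ components and ends with one. The same holds from below, so

$$
\sum_j(n_j^+-1)=k_+-1,\qquad \sum_j(n_j^--1)=k_--1.\tag{10}
$$

We claim that

$$
|U_j|\le n_j^++n_j^--1.\tag{11}
$$

Form a bipartite multigraph whose vertices are the $n_j^++n_j^-$ components adjacent to $U_j$. For each bus of $U_j$, choose one higher and one lower neighbor and join their components by an edge.

If (11) fails, this multigraph has a cycle. Thus there are distinct buses $v_1,\dots,v_h\in U_j$, with $h\ge2$, and distinct components $K_1,\dots,K_h$, such that $K_a$ is adjacent to $v_a$ and $v_{a+1}$ (indices modulo $h$). These components are disjoint from one another and from $U_j$.

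In the tree formed by $Y$ on $U_j$, take a shortest path $\pi$ joining two of the $v_a$. Its interior contains no $v_a$. After rotating the indices, its ends are $v_1$ and $v_a$ with $2\le a\le h$. Consider

$$
\begin{aligned}
K'&=K_1\cup\dots\cup K_{a-1}\cup\{v_2,\dots,v_{a-1}\},\\
K''&=K_a\cup\dots\cup K_h\cup\{v_{a+1},\dots,v_h\}.
\end{aligned}
$$

Both sets are connected, and they are disjoint from each other and from $\pi$. Each is adjacent to both $v_1$ and $v_a$, and each contains an added leaf.

Start at a leaf in $K'$, move within $K'$ to $v_1$, follow $\pi$, and move within $K''$ to a leaf. The same two leaves are also joined by entering $\pi$ at $v_a$ and leaving it at $v_1$. Removing the end leaves gives two paths in $G$ between the same two buses of $X$. They traverse $\pi\subseteq Y$ in opposite directions, contrary to the hypothesis. This proves (11).

By (10) and (11),

$$
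|Y|=\sum_j(|U_j|-1)\le k_++k_--2=|X|-2.\qquad∎
$$

Lemma 3 excludes the witness produced by Lemma 2, and Theorem 2 follows.

### Proof of Theorem 1: Convergence

Call $(\hat b,b)$ *compatible* if $\Delta_{Y,X}(\hat b)\Delta_{Y,X}(b)\ge0$ for all transfer minors. Under the hypothesis of part (a), Theorem 2 makes every pair compatible. This subsection uses only compatibility.

Let $\psi(u)$ be the bracket in (3), evaluated at the steady state (2). By Assumption 1, $\psi(u)-\psi(u')=J(u-u')$ with

$$
J=\operatorname{diag}(F)+\hat\Pi^T\operatorname{diag}(\xi)\Pi(b)+\sigma\mathbf 1\mathbf 1^T,\tag{12}
$$

for some $F_i\in[1/\kappa,\kappa]$ and $\xi_e\in[0,\kappa]$. Let $\widetilde\Pi(b)$ stack $\mathbb I$, $\Pi(b)$ and $\mathbf 1^T$, and let $\Lambda=\operatorname{diag}(F,\xi,\sigma)$. Then $J=\widetilde\Pi(\hat b)^T\Lambda\widetilde\Pi(b)$, and Cauchy–Binet gives

$$
\det J=n_0+\sigma n_1,\qquad n_1=\sum_{Y,X}F^{\mathcal S\setminus X}\,\xi^Y\,\Delta_{Y,X}(\hat b)\,\Delta_{Y,X}(b).\tag{13}
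$$

Here $n_0$ collects the terms that omit the last row.

Since $|\Pi_{ei}|\le1$, we have $|n_0|\le c_0$ for some $c_0=c_0(\kappa,m,|\mathcal T|)\ge1$. By compatibility, all terms of $n_1$ are nonnegative, and those with $Y=\emptyset$ give $n_1\ge\kappa^{-m}$. Principal submatrices of $J$ have the same form, and we take $c_0$ large enough for all of them. With $\sigma^\star:=3c_0\kappa^m$,

$$
\text{all principal minors of }J\text{ are at least }1\text{ whenever }\sigma\ge\sigma^\star.\tag{14}
$$

The next lemma adapts the staggering idea of [9] to nonlinear maps. Write $z=(z_1,\dots,z_n)$, where $z_1$ may be a vector and the other blocks are scalars. Let $J_{[i]}$ be the submatrix of $J$ belonging to the first $i$ blocks.

**Lemma 4.** *Let $\mathcal J$ be a compact set of matrices with $J_{[1]}+J_{[1]}^T\succ0$ and $\det J_{[i]}>0$ for all $i$. There are $\eta^\star,c_1>0$ with the following property.*

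*Suppose that for all $z,z'$ there is $J\in\mathcal J$ with $\Psi(z)-\Psi(z')=J(z-z')$. Then $\Psi$ has a unique zero $z^\star$. For $0<\eta\le\eta^\star$ there is a locally Lipschitz $V$, bounded above and below by positive multiples of $\|z-z^\star\|^2$, such that along $\dot z_i=-\epsilon\eta^{i-1}(\Psi_i(z)+d_i)$, almost everywhere,*

$$
\dot V\le-\epsilon\|z-z^\star\|^2-\epsilon^{-1}\|\dot z\|^2+\epsilon c_1^2\|d\|^2 .\tag{15}
$$

*Proof.* The constants $K,K_1,K_2,\alpha>0$ below depend only on $\mathcal J$ and the block structure, and $K$ may change between occurrences. Rescale time so that $\epsilon=1$, and let $\eta\le1$.

For fixed $z_{>i}$, the map $z_{\le i}\mapsto\Psi_{\le i}(z)$ is bi-Lipschitz. Its image is closed, and open by invariance of domain, so it is a bijection. Let $\pi_i(z)$ be the unique point that agrees with $z$ in the blocks after $i$ and satisfies $\Psi_{\le i}=0$. It is a $K$-Lipschitz function of $z_{>i}$. Set $\pi_0(z)=z$ and $z^\star=\pi_n(z)$, and define the residuals $r_i:=z_i-\pi_i(z)_i$.

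The vector $\delta=\pi_{i-1}(z)-\pi_i(z)$ satisfies $\delta_{>i}=0$, $\delta_i=r_i$, and $(J\delta)_{<i}=0$ for the matrix $J$ associated with these two points. Hence $\|\delta\|\le K\|r_i\|$ and

$$
\Psi_i(\pi_{i-1}(z))=\Sigma_ir_i,\qquad \Sigma_1=J_{[1]},\quad \Sigma_i=\frac{\det J_{[i]}}{\det J_{[i-1]}}\ \ (i>1).
$$

Telescoping gives $\|z-\pi_{i-1}(z)\|\le K\sum_{j<i}\|r_j\|$. Consequently, $\|r\|$ and $\|z-z^\star\|$ are comparable, $\|\Psi(z)\|\le K\|r\|$, and

$$
r_i^T\Psi_i(z)\ge2\alpha\|r_i\|^2-K\|r_i\|\sum_{j<i}\|r_j\|.
$$

Along a solution, $\|\frac{d}{dt}\pi_i(z)\|\le K\eta^i(\|r\|+\|d\|)$ almost everywhere. Young's inequality then yields

$$
\frac{d}{dt}\frac{\|r_i\|^2}{2\eta^{i-1}}\le-\alpha\|r_i\|^2+K_1\Big(\sum_{j<i}\|r_j\|^2+\eta^2\|r\|^2+\|d\|^2\Big).
$$

Define $a_n,\dots,a_1$ by $\alpha a_j=2+K_1\sum_{i>j}a_i$, and let $V_0=\sum_ia_i\|r_i\|^2/(2\eta^{i-1})$. Then

$$
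\dot V_0\le-(2-K_2\eta^2)\|r\|^2+K_2\|d\|^2 .
$$

Choose $\eta^\star\le1$ with $K_2(\eta^\star)^2\le1$. Since $\|z-z^\star\|^2+\|\dot z\|^2\le K(\|r\|^2+\|d\|^2)$, the function $V=KV_0$ satisfies (15). ∎

For law (3), take $z=u$ and $\Psi=\psi$. Let $\mathcal J$ be the closure of the set of all matrices (12) arising from compatible pairs, on any grid with the given $m$ and $|\mathcal T|$. This set is bounded, and (14) gives the hypothesis of Lemma 4.

For law (4), take $z=(u,q_1,\dots,q_{|\mathcal T|})$ with first block $u$. Let $\Psi$ consist of the brackets in (4), evaluated at (2). Its difference matrices are

$$
\begin{bmatrix}\operatorname{diag}(F)+\sigma\mathbf 1\mathbf 1^T&\hat\Pi^T\operatorname{diag}(\xi)\\-\Pi(b)&\mathbb I\end{bmatrix}.
$$

The first block is at least $\mathbb I/\kappa$. By a Schur complement, the leading minor through $q_e$ is the determinant of (12) with $\xi_l$ set to zero for $l>e$. It is at least $1$ by (14), so Lemma 4 again applies to the closure.

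We now add the plant, using a composite function as in [1]. Let $\phi$ be the deviation of $x$ from the steady state belonging to the current $u$. Then $\dot\phi=A\phi-H\dot u$. The controller has the form in Lemma 4 with $\|d\|\le c_2\|C\|\|\phi\|$, where $c_2=c_2(\kappa,m,|\mathcal T|,\sigma)$. For $W=\phi^TP\phi$,

$$
\dot W\le-\|\phi\|^2+2\beta\|\phi\|\|\dot u\|\le-\tfrac12\|\phi\|^2+2\beta^2\|\dot z\|^2 .
$$

Set $Z=W+2\beta^2\epsilon V$ and $c=c_1c_2$. By (15),

$$
\dot Z\le-\big(\tfrac12-2\epsilon^2c^2\|C\|^2\beta^2\big)\|\phi\|^2-2\epsilon^2\beta^2\|z-z^\star\|^2 .
$$

Under (5), the right side is at most a negative multiple of $Z$. This proves part (a).

### Proof of Theorem 1: Instability

**Lemma 5.** *If $(\hat b,b)$ is not compatible, then there is a quadratic cost for which the conclusion of Theorem 1(b) holds, with $b$ in place of the outage.*

*Proof.* Let $\Delta_{Y,X}(\hat b)\Delta_{Y,X}(b)<0$. Take $f_i=F_iu_i^2/2$ and $\rho_e=\xi_ey_e^2/2$. Set $F_i=1$ on $X$ and $F_i=t$ elsewhere, and set $\xi_e=t$ on $Y$ and $\xi_e=0$ elsewhere.

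A nonzero term $(Y',X')$ of $n_1$ has $Y'\subseteq Y$ and degree $|\mathcal S\setminus(X\cup X')|+|Y'|$ in $t$. This degree is largest only for $(Y',X')=(Y,X)$. Fix $t$ large enough that $n_1<0$. Then $\det J<0$ at $b$ for all large $\sigma$, whereas $J\succ0$ when the actual susceptances are $\hat b$.

The closed loop is affine. By a Schur complement, its matrix $\mathcal A$ satisfies

$$
\det(-\mathcal A)=\det(-A)\,\det(\epsilon\Gamma)\,\det J ,
$$

and $\det(-A)>0$ because $A$ is Hurwitz. Stability at $\hat b$ forces $\det\Gamma>0$. Then $\det(-\mathcal A)<0$ at $b$, so the characteristic polynomial has a positive root. For (4), regard the filters as part of the plant. This preserves both its stability and its steady-state map. ∎

Now let a monitored line be reversible. By Theorem 2, the numerator $\mathcal N$ of (7) takes both signs for some transfer minor. By continuity, it does so at two strictly positive vectors $b',b''$. Choose them generically, so that $\mathcal N\ne0$ at every vector formed by mixing their coordinates.

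Change $b'$ into $b''$ one coordinate at a time. Some step, say in coordinate $l$, changes the sign of $\mathcal N$. With the other coordinates fixed as in that step, $\mathcal N$ is a nonconstant affine function of $b_l$ with a positive root. Define $\hat b$ by taking $b_l$ above this root, and $b$ by taking $b_l=0$.

Then $\mathcal N(\hat b)\mathcal N(b)<0$. In particular, some spanning tree avoids $l$, so $b$ is admissible. Lemma 5 gives part (b).

### Proof of the Corollary

Let $u^\star$ be the equilibrium input and $g=\nabla f^0(\bar u)$. Then $\psi(\bar u)=g$ and $\psi(u^\star)=0$, so $g=J(\bar u-u^\star)$. Put

$$
\lambda:=\Lambda\widetilde\Pi(b)(\bar u-u^\star)=\Lambda\widetilde\Pi(b)J^{-1}g .
$$

Its entries are $f_i'(\bar u_i)-f_i'(u_i^\star)$, $-\rho_e'(y_e^\star)$ and $-\sigma\nu^\star$. By convexity of $f_i^0$, entries of the first two kinds have modulus at least the penalty weight times the corresponding violation. It therefore suffices to show $|\lambda_j|\le2\chi\|g\|$.

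For a set $I$ of $m$ rows, let $B_I$ and $\hat B_I$ be the corresponding submatrices of $\widetilde\Pi(b)$ and $\widetilde\Pi(\hat b)$. Let $\chi\ge1$ be the largest norm $\|\hat B_I^{-1}\|$ among the nonsingular $\hat B_I$. Write $\hat B_I^{\,j}$ for $\hat B_I$ with row $j$ replaced by $g^T$, and $\mathbf e_j$ for the $j$th unit vector. The matrix determinant lemma and Cauchy–Binet give

$$
\lambda_j\det J=\det\!\big((\widetilde\Pi(\hat b)+\mathbf e_jg^T)^T\Lambda\widetilde\Pi(b)\big)-\det J=\sum_{I\ni j}\det\Lambda_{I,I}\,\det B_I\,\det\hat B_I^{\,j}.
$$

Suppose $I$ contains the last row and $\det B_I\ne0$. By Theorem 2, $\det\hat B_I$ is nonzero with the same sign. By Cramer's rule, $|\det\hat B_I^{\,j}|\le\chi\|g\|\,|\det\hat B_I|$. These terms therefore contribute at most $\sigma n_1\chi\|g\|$ in modulus.

The other terms contribute at most $c_0\|g\|$, after enlarging $c_0(\kappa,m,|\mathcal T|)$ if needed. Since $\sigma n_1\ge3c_0$,

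$$
|\lambda_j|\le\frac{\sigma n_1\chi+c_0}{\sigma n_1-c_0}\,\|g\|\le2\chi\|g\|.\qquad∎
$$

## IV. Application to Power Systems

### A. Checking the Topology

A line with ends $v,v'$ is reversible between $i$ and $j$ exactly when there are disjoint paths from $i$ to $v$ and from $v'$ to $j$, and also disjoint paths from $i$ to $v'$ and from $v$ to $j$. The two-disjoint-paths problem is solvable in polynomial time [16], so the criterion of Theorem 1 is too. Two cases can be read off directly.

*1) Planar areas operated from their boundary.* Suppose $G$ is drawn in the plane with all dispatchable buses and monitored lines on the boundary of one face. Then no monitored line is reversible, however meshed the rest of the grid is.

To see this, draw an arc from $j$ to $i$ through that face, splitting it into a left and a right region. Any path from $i$ to $j$ closes the arc to a directed Jordan curve, with the left region on its left and the right region on its right. One side of a monitored line touches one of these regions, which fixes the direction of traversal.

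*2) All buses dispatchable and all lines monitored.* This is the setting of [1]. For a graph without parallel lines, the criterion holds exactly when $G$ is a cactus, meaning that no two cycles share a line.

In a cactus, all paths from $i$ to $j$ enter and leave a given cycle at the same buses, so no line is reversible. In any other graph, two buses are joined by three internally disjoint paths, at least two of which have interior buses. Choose $i$ and $j$ in the interiors of those two. Every line of the third path is then reversible.

The IEEE 118-bus system is not a cactus. The robustness observed in [1] therefore depends on the data of that simulation and is not guaranteed by its topology.

### B. Grids with Given Susceptances

A grid that fails the criterion may still tolerate a particular outage. Call $(\hat b,b)$ *tolerable* if, for every cost satisfying Assumption 1 and all sufficiently large $\sigma$, some $\epsilon,\Gamma$ make (1), (3) globally asymptotically stable for both actual vectors $\hat b$ and $b$. The convergence proof and Lemma 5 show that a pair is tolerable exactly when it is compatible.

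**Theorem 3.** *Given $G,\mathcal S,\mathcal T$, a rational model $\hat b$ encoded in binary, and a single outage $b$, deciding tolerability is coNP-complete.*

*Proof.* A transfer minor that changes sign certifies intolerability and can be evaluated in polynomial time by (8).

For hardness we encode subset sums in the balance of a Wheatstone bridge, the type of degeneracy discussed in [13]. Take positive integers $a_1,\dots,a_n$ with sum $a$, and an integer target $1\le a_0\le a$. Write $a_I=\sum_{i\in I}a_i$ for $I\subseteq\{1,\dots,n\}$. Deciding whether $a_I=a_0$ for some $I$ is NP-complete [17].

Modify the Wheatstone network as follows.

- Give lines $14,24,34$ susceptance $1$.
- Replace $13$ by $n$ branches $1,v_i,3$, each made of two lines of susceptance $2a_i$.
- Replace $23$ by two parallel lines of susceptances $a_0-\frac12$ and $1$. The second one trips.

Let $\mathcal S=\{1,2,v_1,\dots,v_n\}$ and $\mathcal T=\{34,v_13,\dots,v_n3\}$. Let $h\in[a_0-\frac12,a_0+\frac12]$ be the total susceptance between buses $2$ and $3$.

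Set $\theta_3=0$. Balance at bus $4$ gives $\theta_4=(\theta_1+\theta_2)/3$. With $p_i=2a_i\theta_{v_i}$, the minor $\Delta_{Y,X}$ vanishes exactly when the following square system in $\theta_1,\theta_2,p_1,\dots,p_n$ has a nonzero solution.

| Equation | Imposed |
|---|---|
| $\sum_ip_i+\frac13\theta_1+(h+\frac13)\theta_2=0$ | always (bus $3$) |
| $p_i=a_i\theta_1$ | if $v_i\notin X$ |
| $p_i=0$ | if $v_i3\in Y$ |
| $(2a+1)\theta_1+h\theta_2=0$ | if $1\notin X$ |
| $-\frac13\theta_1+(h+\frac23)\theta_2=0$ | if $2\notin X$ |
| $\theta_1+\theta_2=0$ | if $34\in Y$ |

The equation for bus $1$ has been simplified using the first row.

Call $i$ free if neither of its two equations is imposed. If two indices $i,j$ are free, then $p_i=-p_j$ gives a solution for every $h$. Otherwise, eliminate each $p_i$ by one of its own equations, or by the first row if $i$ is free. Two equations in $(\theta_1,\theta_2)$ remain. Up to scaling, their coefficient vectors come from the list

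$$
(1,0),\quad(2a+1,\,h),\quad(-\tfrac13,\,h+\tfrac23),\quad(1,1),\quad(a_I+\tfrac13,\,h+\tfrac13).
$$

Only $(1,0)$ can occur twice, and then the minor vanishes for every $h$. Since $0<h<2a+1$, two different members of the list are parallel only if they are the last two and $a_I=h$.

If no subset sums to $a_0$, each minor therefore vanishes everywhere or nowhere on the interval, and the pair is compatible. If $a_I=a_0$, take

$$
X=\{1,2\}\cup\{v_i:i\notin I\},\qquad Y=\{34\}\cup\{v_i3:i\notin I\}.
$$

This minor vanishes only at $h=a_0$. Its numerator in (7) is affine in $h$, so it changes sign. ∎

### C. The Need for Staggered Gains

Rings satisfy the criterion of Theorem 1. They also show that the geometric spread of the gains in (3) cannot be avoided by another diagonal tuning.

**Theorem 4.** *Let $G$ be a ring of $m\ge5$ buses, with $\mathcal S=\mathcal V$ and $\mathcal T=\mathcal E$. For every $\alpha\ge1$ there is $\kappa=\kappa(\alpha,m)$ with the following property. Let $\sigma\ge\kappa$, and let $\Gamma=\operatorname{diag}(\gamma)\succ0$ have five entries within a factor $\alpha$ of one another. Then, for some model, single outage and quadratic cost in $\mathcal C_\kappa$, the loop (1), (3) is unstable for all sufficiently small $\epsilon$.*

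*Consequently, a positive diagonal $\Gamma$ that avoids such instability must satisfy $\max\gamma_i/\min\gamma_i\ge\alpha^{\lfloor(m-1)/4\rfloor}$.*

*Proof.* Scale the five gains into $[1,\alpha]$, and label their buses $1,\dots,5$ in cyclic order. Choose a line $e_i$ on the arc from bus $i$ to bus $i+1$, with indices modulo $5$.

For small $\delta>0$, let $\kappa=\delta^{-3}$. The model has $\hat b_{e_3}=\delta^3$ and all other susceptances equal to $1$. The line $e_5$ trips. The cost has curvatures

$$
F_1=F_2=F_3=\delta,\quad F_4=F_5=\delta^{-1},\quad \xi_{e_1}=\xi_{e_2}=1,\quad \xi_{e_4}=13\alpha^3\delta^{-2}.
$$

All other buses have $F_i=\delta^{-3}$, and all other lines have $\xi_e=0$.

Put $\mu_i=(s/\gamma_i+F_i)^{-1}$. In the open right half-plane, the eigenvalues of $-\Gamma J$ are the zeros of

$$
\varphi(s):=\sigma^{-1}\mu^{\mathcal S}\det(s\Gamma^{-1}+J).
$$

Expand this by (13). The following estimates are uniform in $\Gamma$, in $\sigma\ge\kappa$, and on compact subsets of that half-plane. All $\mu_i$ are bounded and $\xi^Y=O(\delta^{-2})$. Hence $n_0$ contributes $O(\delta)$. So does every term containing an unlabeled bus, because $|\mu_i|\le\delta^3$ there. By (7), replacing $\hat b$ by the tree $\mathcal E\setminus\{e_3\}$ also changes $\varphi$ by $O(\delta)$.

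The labeled buses appear in the order $1,2,3,4,5$ on the actual path, and $4,5,1,2,3$ on the model path. By Lemma 1 and Theorem 2, a product of minors equals $1$ if deleting $Y$ leaves one bus of $X$ in each piece of both paths. Otherwise it is $0$. Listing these cases gives

$$
\varphi=\sum_{i=1}^5\mu_i+\mu_1(\mu_2+\mu_3)+(\mu_1+\mu_2)\mu_3+\mu_1\mu_2\mu_3+\xi_{e_4}\mu_4\mu_5+O(\delta).
$$

Suppose that, along a sequence $\delta\to0$, some choices of $\Gamma,\sigma$ leave $\varphi$ without zeros in the half-plane. Pass to a subsequence on which $\gamma_1,\gamma_2,\gamma_3$ converge. Then, locally uniformly,

$$
s^3\varphi(s)\to13\alpha^3s^3+a_2s^2+a_1s+a_0,
$$

where

$$
a_2=\gamma_1+\gamma_2+\gamma_3\le3\alpha,\quad a_1=\gamma_1\gamma_2+2\gamma_1\gamma_3+\gamma_2\gamma_3\le4\alpha^2,\quad a_0=\gamma_1\gamma_2\gamma_3\ge1 .
$$

Since $13\alpha^3a_0>a_1a_2$, Routh's test gives a root with positive real part. This contradicts Hurwitz's theorem on zeros of locally uniform limits. Thus, for small $\delta$, the matrix $-\Gamma J$ always has an eigenvalue $s_0$ with positive real part.

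Near the origin, the eigenvalues of the full loop solve $\det(s\mathbb I+\epsilon\Gamma J(s))=0$. Here $J(s)$ is the transfer matrix from $u$ to the bracket in (3), which is analytic near $0$ with $J(0)=J$. Substituting $s=\epsilon s'$ and using Hurwitz's theorem again gives an eigenvalue $\epsilon(s_0+o(1))$.

The last assertion follows by sorting the gains and comparing entries four places apart. ∎

For $\alpha=1$ and $m=5$, the equal-gain controller of [1] is unstable after one outage for all sufficiently small $\epsilon$. In this example $J$ has an eigenvalue with negative real part, so $\psi$ is not monotone in any inner product. Theorem 1(a) nevertheless stabilizes the same equilibrium.

## V. Conclusions

For linearized grids with costs satisfying Assumption 1 and a large frequency weight, gradient feedback can be tuned to withstand outages for all susceptances and costs exactly when no monitored line is reversible. The reason is that the signs of individual transfer factors govern those of all transfer minors once the susceptances are allowed to vary freely.

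When the criterion holds, the outdated controller also enforces feasible operating limits up to the softness of its penalties. It may need several time scales within the controller, in addition to the separation from the plant required in [1]. We have not optimized the constants $\sigma^\star,\eta^\star,c$, and the results do not cover AC power flow.
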